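# Sharp Convergence Rates for the Hierarchical Knowledge Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly the hierarchical knowledge-gradient (HKG) policy of Mes, Powell and Frazier finds a best alternative. They proved that the time $N'$ of the last incorrect selection is almost surely finite, and left the rate open. For every aggregation structure and nondegenerate sub-Gaussian noise, we show that $\mathbb P(N'\ge n)\le C\exp(-cn^{1/3})$, and that the decay is exponential when the means are distinct. Finite variance alone gives polynomial bounds. For normal observations both orders are exact: a tie between any two means, even inferior ones, slows the decay to $\exp(-\Theta(n^{1/3}))$. When no three means coincide we also find the leading constant, which does not depend on the aggregation structure. The results cover the independent knowledge-gradient policy as a special case. Finally, we show that HKG can be inconsistent if its floor on the estimated aggregation bias is removed.

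**Keywords:** ranking and selection, knowledge gradient, hierarchical aggregation, convergence rates, large deviations

## 1. Introduction

We consider the search for the largest of finitely many unknown means $\theta_x$, $x\in\mathcal X$, from noisy measurements chosen one at a time. The HKG policy of Mes et al. (2011) pools these measurements at several levels of aggregation. It weights each level by its variance and its estimated bias, and keeps the bias estimate above a floor $\underline\delta$.

Their main result assumes $\underline\delta>0$ and finite sampling variances. It states that every alternative is measured infinitely often, and hence that the last time $N'$ at which a suboptimal alternative is selected is almost surely finite. They list the rate of convergence as an open problem.

We make three contributions, all for the unmodified policy. First, we make their theorem quantitative. For noise with finite positive variance, $\mathbb P(N'\ge n)$ is $O(n^{-1/3})$, and it is $O(n^{-1})$ if the means are distinct. For sub-Gaussian noise these bounds become $C\exp(-cn^{1/3})$ and $C\exp(-cn)$.

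Second, we show that the last two orders are exact for normal observations. If some means are tied, but no three are equal, then

$$
\mathbb P(N'\ge n)=\exp\Big\{-\big(\tfrac32+o(1)\big)(\pi^2D^2n)^{1/3}\Big\},
$$

where $D$ is an explicit function of the means and variances. Ties are natural in the problems for which HKG was designed. An irrelevant attribute creates them, and the transportation example of Mes et al. (2011) gives many alternatives the value zero.

Third, we show that the assumption $\underline\delta>0$ cannot be dropped, although Mes et al. (2011) report good practical performance without it.

Section 2 reviews related work, and Section 3 gives the model. Section 4 states the policy and a deterministic property of its decisions. Section 5 proves the convergence results, and Section 6 concludes. Supporting lemmas are in the appendices.

## 2. Literature

The knowledge-gradient (KG) policy goes back to Gupta and Miescke (1996). Consistency was proved by Frazier et al. (2008) for independent beliefs, by Frazier et al. (2009) for correlated beliefs, and by Barut and Powell (2014) for a kernel-based relative of HKG. We know of no earlier rate for HKG.

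More is known for independent KG. Ryzhov (2016) finds its limiting sampling proportions. Yang et al. (2023) compute the decay rate of its *posterior* error probability, which is a different quantity from the probability of error at fixed true means. Wang and Powell (2018) give Bayesian finite-time guarantees under a submodularity assumption.

The closest error bounds are those of Li and Gao (2022), for independent KG with normal noise and a unique best alternative. Their upper bound has order $\exp(-cn^{3/4})$ and is stated beyond a random time. They obtain exponential bounds after adding a uniform initial stage proportional to the budget. We show that no such stage is needed when the means are distinct. We also show that, with tied inferior means, the unconditional error probability admits no bound of order $\exp(-cn^{3/4})$.

Slow convergence has been found for other adaptive procedures, including optimal computing budget allocation (Wu and Zhou, 2018) and the Bayes-optimal policy (Komiyama, 2022). Li and Wan (2026) characterize when convergence to prescribed sampling proportions forces a zero error exponent. In particular, they identify tied inferior means as an obstruction for procedures that track the rate-optimal allocation. For HKG we find the actual subexponential rate, with matching upper and lower bounds.

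Several of our tools are borrowed. The lower bounds use a change of measure, as in Kaufmann et al. (2016) and Li and Wan (2026). The potential in Lemma 11 is the usual one for exponential weights (Cesa-Bianchi and Lugosi, 2006). The power $1/3$ comes from the same trade-off as in the one-dimensional Wiener sausage (Donsker and Varadhan, 1975). Our Lemmas 6 and 8 refine Lemmas 5 and 9 of Mes et al. (2011).

## 3. Model

Let $M=|\mathcal X|\ge2$. Each alternative $x$ has its own independent sequence of iid observations, with mean $\theta_x$ and finite positive variance. We write $\bar y_x(m)$ for the average of the first $m$ of them. The policy uses nominal variances $\lambda_x=\sigma_x^2>0$, which need not be the true ones.

Let $\theta^*=\max_x\theta_x$ and $\mathcal X^*=\arg\max_x\theta_x$. Step $t=0,1,\dots$ measures $x^t$, and $m_x^t$ counts the measurements of $x$ before step $t$. We usually omit the time index, and we put

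$$k_x=m_x+1,\qquad u_x=m_x/\sigma_x .$$

### 3.1 Aggregated Estimates

Each level $g\in\{0,\dots,G\}$ partitions $\mathcal X$ into cells, and $\mathcal X^g(x)$ is the cell containing $x$. Level 0 consists of singletons. The partitions need not be nested.

Each cell carries a mean $\mu_x^g$ and a precision $\beta_x^g$, both initially zero. Its measurement precision and its gain are

$$
e_x^g=\Bigg(\frac1{|\mathcal X^g(x)|}\sum_{w\in\mathcal X^g(x)}\big[\lambda_w+(\mu_w^0-\mu_x^g)^2\big]\Bigg)^{-1},
\qquad
\alpha_x^g=\frac{e_x^g}{\beta_x^g+e_x^g}. \tag{1}
$$

At every level, an observation $\hat y$ of $x$ adds $\alpha_x^g(\hat y-\mu_x^g)$ to $\mu_x^g$ and adds $e_x^g$ to $\beta_x^g$. We set $\alpha_x=\max_g\alpha_x^g$, so that $\alpha_x\ge\alpha_x^0=1/k_x$.

A cell is *empty* until it receives an observation. The *base level* of $x$ is the lowest level at which its cell is nonempty, and $y_x$ denotes the mean of that cell. Thus $y_x=\bar y_x(m_x)$ once $x$ has been measured. The bias estimate $\delta_x^g$ is zero at level 0 and below the base level. Otherwise $\delta_x^g=\max(|\mu_x^g-y_x|,\underline\delta)$. The estimate $\mu_x$ of $\theta_x$ and the predictive variance $s_x^2$ are given by

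$$
p_x^g=\big(1/\beta_x^g+(\delta_x^g)^2\big)^{-1},\quad
P_x=\sum_gp_x^g,\quad
\mu_x=\frac1{P_x}\sum_gp_x^g\mu_x^g,\quad
s_x^2=\lambda_x+\frac1{P_x}.
$$

After $n$ measurements we select $\hat x^n\in\arg\max_x\mu_x^n$. Its opportunity cost is $OC(n)=\theta^*-\theta_{\hat x^n}$. We define $N'=\sup\{n:\hat x^n\notin\mathcal X^*\}$, with $N'=0$ if there is no such $n$.

### 3.2 Conventions

Except in Section 5.3, we assume $\underline\delta>0$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem and on parameters fixed within a proof, but not on $n$, on the threshold $L$ used below, or on the sample path. All $o(\cdot)$ terms are uniform over the sample paths under discussion.

The symbol $\psi(s)$ stands for $C/s$ in general, and for $Ce^{-cs}$ when the observations are sub-Gaussian. Every statement containing $\psi$ holds in both readings. We write $W$ for the largest absolute value of any cell mean up to time $n$.

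## 4. Measurement Decision

### 4.1 The HKG Policy

For a candidate measurement $x$ and an alternative $w$, let $I^g=1$ if they share their level-$g$ cell, and $I^g=0$ otherwise. Define

$$
\bar p^g=\Big(\frac1{\beta_w^g+I^ge_w^g}+(\delta_w^g)^2\Big)^{-1},\qquad
\bar P=\sum_g\bar p^g,\qquad
\kappa_w(x)=\frac1{\bar P}\sum_gI^g\bar p^g\alpha_w^g,
$$

$$
a_w(x)=\frac1{\bar P}\sum_g\bar p^g\big[\mu_w^g+I^g\alpha_w^g(\mu_x-\mu_w^g)\big],\qquad
b_w(x)=s_x\kappa_w(x).
$$

With $Z$ standard normal, HKG measures an alternative that maximizes

$$
\upsilon_x=\mathbb E\max_w\{a_w(x)+b_w(x)Z\}-\max_wa_w(x).
$$

These are equations (17)–(20) of Mes et al. (2011). We write $\upsilon^*=\max_x\upsilon_x$. Ties are broken by a fixed ordering of the alternatives.

An alternative whose cells are all empty has infinite predictive variance and is given $\upsilon_x=\infty$. The resulting initial phase lasts at most $M$ steps, during which $\hat x^n$ is arbitrary. For $G=0$, HKG is independent KG with a noninformative prior.

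Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $f(t)=\varphi(t)+t\Phi(t)$. For $d,b\ge0$ put

$$F(d,b)=\mathbb E(bZ-d)^+=b\,f(-d/b),\qquad F(d,0)=0.$$

The function $F$ is convex, homogeneous of degree one, decreasing in $d$ and increasing in $b$. Also, $f$ is strictly increasing, and $\log f(-t)\sim-t^2/2$ as $t\to\infty$.

### 4.2 The Rival of a Measured Alternative

The following proposition holds for every sequence of observations. It says that HKG returns to a well-measured alternative only when that alternative has a well-measured rival, and that neglecting a third alternative forces the two to be close. The proof is in Appendix A.

**Proposition 1** *There are $\epsilon_0\in(0,1)$ and $C$, depending only on $M$, $G$, $(\lambda_x)$ and $\underline\delta$, with the following property. Call a step* regular *if it measures an $x$ with $\alpha_x\le\epsilon_0$. At each regular step there is a* rival *$v\ne x$ such that, with*

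$$z=u_x|y_x-y_v|,\qquad y^*=\max_wy_w,$$

*(a) $m_v\ge m_x/C$;*

*(b) $y^*\le\max(y_x,y_v)+C/m_x$;*

*(c) if $\alpha_x\le\epsilon\le\epsilon_0$ and $k_w\le\epsilon m_x$, then*

$$z\le(1+C\epsilon)(m_w+C)(y^*-y_w)/\sigma_w+C;$$

*(d) the vector $a(x)$ is maximized at $x$ or $v$, and*

$$\upsilon^*\le M\,F\big(|a_x(x)-a_v(x)|,\ (1+C\alpha_x)/u_x\big)\le C/m_x.$$

We call $z$ the *separation* of the step. By Lemma 6, only $O(\log n)$ of the first $n$ steps are not regular.

Call a step $t<n$ *late* if it is regular and $m_{x^t}^t\ge n/(2M)$. For large $n$ there are at least $n/3$ late steps. By (a), there is a constant $c_1>0$ such that $m_x,m_v\ge c_1n$ at every late step.

## 5. Convergence Results

We first bound the number of measurements of each alternative from below (Theorem 2), and deduce a rate for the selection (Corollary 3). Theorem 4, our main result, shows that this rate is exact. Proposition 5 treats $\underline\delta=0$.

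### 5.1 Bounds for General Sampling Distributions

**Theorem 2** *Under HKG, for all $n\ge1$ and $L\ge1$,*

$$\mathbb P\big(\min_xm_x^n<L\big)\le\psi(L)+\psi(n/L^2).$$

*If the means are distinct, there is $c_0>0$ with $\mathbb P(\min_xm_x^n<c_0n)\le\psi(n)$.*

**Proof** By enlarging constants, we may assume that $n$ is large and $L\le c_0n$. Here $c_0$ is small enough that $L+1\le\epsilon_0n/(2M)$. Let $\Delta$ be the smallest nonzero difference between two means, or 1 if there is none. By Lemma 10, outside an event of probability $\psi(L)$, we have $W\le\sqrt L$ and, for every $w$,

$$
m|\bar y_w(m)-\theta_w|\le L\quad(m\le L),\qquad
|\bar y_w(m)-\theta_w|\le\Delta/3\quad(m\ge c_1n).
$$

Suppose in addition that $m_w^n<L$ for some $w$. At every late step, $y^*\le C$ by Proposition 1(b), and $(m_w+C)|y_w|\le CL$. Part (c) then gives $z\le CL$ at every late step, with $C$ independent of $c_0$. By Lemma 11 this has probability at most $\psi(n/L^2)$.

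If the means are distinct, then on the same event $|y_x-y_v|\ge\Delta/3$ at every late step, so $z\ge cn$. For $L=c_0n$ with $c_0$ small, this contradicts $z\le CL$. ∎

The counts are nondecreasing, so Theorem 2 implies that every alternative is measured infinitely often, almost surely.

**Corollary 3** *Under HKG, $\mathbb P(N'\ge n)\le\psi(n^{1/3})$. If the means are distinct, then $\mathbb P(N'\ge n)\le\psi(n)$. The same bounds hold for $\mathbb E[OC(n)]$.*

**Proof** Take $L=n^{1/3}$, or $L=c_0n$ if the means are distinct. By Theorem 2 and Lemma 10, outside an event of probability $\psi(L)$, every count is at least $L$ at time $n$, and $|\bar y_x(m)-\theta_x|\le\Delta/3$ for all $x$ and all $m\ge L$. Lemma 7(i) then gives $|\mu_x^t-\theta_x|\le\Delta/3+C/L<\Delta/2$ for all $t\ge n$, when $n$ is large. No incorrect selection is made at these times. Finally, $\mathbb E[OC(n)]\le C\,\mathbb P(N'\ge n)$. ∎

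### 5.2 Exact Rates for Normal Observations

Suppose the means are not all equal. For each value $\tau$ shared by two or more alternatives, define

$$
D(\tau)=
\begin{cases}
\displaystyle\sum_{w:\,\theta_w>\tau}(\theta_w-\tau)/\sigma_w,&\tau<\theta^*,\\[3mm]
\displaystyle\min_{w:\,\theta_w<\tau}(\tau-\theta_w)/\sigma_w,&\tau=\theta^*.
\end{cases}
$$

Let $D$ be the smallest of these numbers.

**Theorem 4** *Let the observations of $x$ be $\mathcal N(\theta_x,\lambda_x)$, with means not all equal. The following hold for every aggregation structure and every $\underline\delta>0$.*

*(i) If the means are distinct, then $\mathbb P(N'\ge n)=e^{-\Theta(n)}$. Moreover, for any two suboptimal alternatives $i\ne j$,*

$$\limsup_{n\to\infty}-\frac1n\log\mathbb P(N'\ge n)\le\frac{(\theta_i-\theta_j)^2}{2(\sigma_i+\sigma_j)^2}.$$

*(ii) If two means are equal, then $\mathbb P(N'\ge n)=e^{-\Theta(n^{1/3})}$, and*

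$$\mathbb P(N'\ge n)\ge\exp\Big\{-\big(\tfrac32+o(1)\big)(\pi^2D^2n)^{1/3}\Big\}. \tag{2}$$

*(iii) If two means are equal but no three are, then (2) holds with equality.*

*When the best alternative is unique, all three statements also hold for $\mathbb P(\hat x^n\notin\mathcal X^*)$ and for $\mathbb E[OC(n)]$.*

Two costs produce the constant. A tied pair absorbs nearly all measurements while its separation stays below a level $L$, which costs $\pi^2n/(8L^2)$ in log probability. Making the other alternatives misleading at that level costs $2DL$. The best choice of $L$ gives

$$\min_{L>0}\Big\{2DL+\frac{\pi^2n}{8L^2}\Big\}=\tfrac32(\pi^2D^2n)^{1/3}. \tag{3}$$

For the proof, write $m\bar y_x(m)=m\theta_x+\sigma_xB_x(m)$, where the $B_x$ are independent standard Brownian motions. Put $\Lambda=n^{1/3}$ and $\rho=n^{2/5}$. Call a step *heavy* if it measures an $x$ with $m_x\ge\rho$. Define

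$$
\mathcal E_K=\big\{W^2\le K\Lambda,\ \ B_x(m)^2\le K\Lambda m\ \text{ for all }x\text{ and all integers }m\le n\big\}.
$$

For a pair $\{i,j\}$, let $r_i=\sigma_i/(\sigma_i+\sigma_j)$ and $r_j=1-r_i$. Then $X(t)=B_i(r_it)-B_j(r_jt)$ is a standard Brownian motion.

We use two classical facts. A unit-variance Brownian motion with drift $d>0$ ever falls to $-a$ or below with probability at most $e^{-2da}$. The range of a standard Brownian motion over $[0,S]$ is at most 2 with probability $\exp\{-(1+o(1))\pi^2S/8\}$ as $S\to\infty$ (Feller, 1951).

**Proof** *Lower bound in (ii).* Choose $\tau$ with $D(\tau)=D$, and a pair $i,j$ with mean $\tau$. Put $\theta_i'=\theta_j'=\tau$, and give the remaining alternatives distinct values $\theta_w'=\tau-\Delta_w<\tau$. Fix $\eta>0$, let $L$ attain (3), and set

$$n_w=\lceil(1+\eta)\sigma_wL/\Delta_w\rceil .$$

Let $\mathbb Q$ be the law under which the first $n_w$ observations of each $w\notin\{i,j\}$ have mean $\theta_w'$, and all other observations have their true means. Apply Lemma 13 to the noise under $\mathbb Q$. It gives an event $A$ with $\mathbb Q(A)\ge\frac12e^{-\pi^2n/(8L^2)}$.

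On $A$, HKG run with means $\theta'$ uses at most $n_w$ observations of each such $w$ in its first $n$ steps. These steps are therefore the same as under $\mathbb Q$, and $\hat x^n\in\{i,j\}$. The noise terms in the log likelihood ratio are $O(\sqrt\Lambda\log n)$ on $A$, so there

$$
\log\frac{d\mathbb Q}{d\mathbb P}=(1+\eta)L\sum_{w\ne i,j}\frac{(\theta_w-\theta_w')^2}{2\sigma_w\Delta_w}+o(\Lambda). \tag{4}
$$

Take $\theta_w'$ close to $2\tau-\theta_w$ if $\theta_w>\tau$, and close to $\theta_w$ otherwise. This makes the sum in (4) arbitrarily close to $2\sum_w(\theta_w-\tau)^+/\sigma_w$. If $\tau<\theta^*$, then $\hat x^n$ is incorrect on $A$, and (2) follows from (3) and (4) as $\eta\downarrow0$.

If $\tau=\theta^*$, the sum in (4) can be made arbitrarily small. Let $w$ attain the minimum defining $D(\tau)$, and take $\theta'_w=\theta_w$. Modify $\mathbb Q$ so that observations $n_w+1,\dots,\lceil(2+\eta)n_w\rceil$ of $w$ have mean $\tau+\Delta_w$. This adds $2(1+\eta)^2DL+o(\Lambda)$ to (4).

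By Theorem 2, the count of $w$ almost surely reaches $\lceil(2+\eta)n_w\rceil$, and on $A$ it does so after time $n$. At that moment $\mu_w=\tau+\eta\Delta_w/(2+\eta)+o(1)$. Every optimal alternative then has estimate at most $\tau+o(1)$, by Lemmas 7(i) and 13. Hence $N'\ge n$ on $A$, and (2) follows again. Corollary 3 supplies the upper bound in (ii).

*Upper bound in (iii).* By Lemma 10, $\mathbb P(\mathcal E_K^c)\le Cne^{-cK\Lambda}$, with $c$ independent of $K$. Fix $K$ so large that this is negligible beside (2), and fix $\eta\in(0,1)$.

Suppose that $\mathcal E_K$ holds and $\hat x^n\notin\mathcal X^*$. Some count at time $n$ is then at most $C\Lambda$, since otherwise every estimate would be within $\Delta/2$ of its mean. Lemma 12 therefore applies with $T=n$ and a larger $K$.

Let $z^*\le C\Lambda$ be the largest separation at a heavy step, and let $\tau$ be the mean of the pair at that step. Put $L=\lceil z^*+\eta\Lambda\rceil$. For each tied pair $p$, let $t_p$ be its total count at time $n$. Only tied pairs have heavy steps, so $\sum_pt_p\ge n-C\rho$. There are polynomially many possible values of $(L,\tau,(t_p))$. We fix one and show that it forces two independent events.

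The first event concerns the early observations. Let $R_w(m)=B_w(m)+m(\theta_w-\tau)/\sigma_w$. At the step attaining $z^*$ we have $y^*=\tau+o(1)$. Every $w$ with $m_w\le C\Lambda$ at that step satisfies $|R_w(m_w)|\le C\Lambda$ and

$$(m_w+C)(y^*-y_w)/\sigma_w=-R_w(m_w)+o(\Lambda).$$

Proposition 1(c), with $\epsilon=C\Lambda/\rho$, gives for each such $w$

$$R_w(m_w)\le-z^*+o(\Lambda). \tag{5}$$

If $\tau<\theta^*$, every $w$ with $\theta_w>\tau$ has $m_w\le C\Lambda$ at this step, because $y_w\le y^*$. Each of these independent processes $R_w$ therefore falls to $-(L-2\eta\Lambda)$ or below within $[0,C\Lambda]$.

If $\tau=\theta^*$, take $w=\hat x^n$. Then $\mu_w^n\ge\tau-o(1)$, which implies $m_w^n\le C\Lambda$ and $R_w(m_w^n)\ge-o(\Lambda)$. By (5), the process $R_w$, whose drift is at most $-D(\tau)$, rises by at least $L-2\eta\Lambda$ between two integer times in $[0,C\Lambda]$.

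In both cases an event has occurred that depends only on the Brownian motions on $[0,C\Lambda]$ and has probability at most

$$C\Lambda\exp\{-2D(\tau)(L-2\eta\Lambda)\}. \tag{6}$$

The second event concerns the later observations. Fix a tied pair $p=\{i,j\}$. Each integer $t\in[\sqrt n,t_p-1]$ equals $m_i+m_j$ at some step that measures $i$ or $j$. By Lemma 12, this step is heavy, its counts are within $C\rho$ of $r_it$ and $r_jt$, and

$$|B_i(m_i)-B_j(m_j)|\le z^*+o(\Lambda)\le L-\eta\Lambda/2 .$$

Place in $[\sqrt n,t_p-1]$ as many intervals of length $SL^2$ as possible, separated by gaps of length $\sqrt n$. For each interval, at least one of the following holds:

- the range of $X$ over the interval is at most $2L$;
- $|B_x(s)-B_x(r_xt)|>\eta\Lambda/4$ for some $x\in\{i,j\}$, some $t$ in the interval and some $s$ with $|s-r_xt|\le C\rho$.

The second has probability at most $Cn\,e^{-c\Lambda^2/\rho}=o(1)$. Taking first $S$ and then $n$ large, the union has probability at most $\exp\{-(1-\eta)\pi^2S/8\}$.

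These events involve disjoint sets of Brownian increments, all after time $C\Lambda$. Over all tied pairs there are at least $(1-o(1))n/(SL^2)$ intervals. Multiplying by (6) and summing over $(L,\tau,(t_p))$ gives

$$
\mathbb P(\hat x^n\notin\mathcal X^*,\ \mathcal E_K)\le
\exp\Big\{-\min_{L>0}\Big[2DL+(1-\eta)\frac{\pi^2n}{8L^2}\Big]+4\eta\Lambda\max_\tau D(\tau)+o(\Lambda)\Big\}.
$$

Let $\eta\downarrow0$ and use (3). Summing the resulting bound over all times from $n$ onward does not change its leading constant, which proves (iii).

*Proof of (i).* Corollary 3 gives the upper bound on the probability. For a lower bound, let $\mathbb Q$ correspond to a fixed mean vector with a different unique best alternative, and let $A$ be the event that this alternative is selected at time $n$. Then $\mathbb Q(A)\to1$. The relative entropy of the first $n$ steps is at most $Cn$, so the data-processing inequality gives $\mathbb Q(A)\log(1/\mathbb P(A))\le Cn+\log2$.

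For the stated bound on the exponent, repeat the construction in (ii) with $L=\Lambda$ and $\tau=r_j\theta_i+r_i\theta_j$. In addition, shift the first $\lceil r_xn+C\rho\rceil$ observations of each $x\in\{i,j\}$ to mean $\tau$. On the event of Lemma 13, which has $\mathbb Q$-probability $e^{-o(n)}$, HKG selects $i$ or $j$. The log likelihood ratio there is

$$\sum_{x\in\{i,j\}}\frac{r_xn(\theta_x-\tau)^2}{2\lambda_x}+o(n)=\frac{n(\theta_i-\theta_j)^2}{2(\sigma_i+\sigma_j)^2}+o(n).$$

Finally, when the best alternative is unique, every lower bound above produces an error at time $n$ itself. Since $\mathbb E[OC(n)]$ is within constant factors of $\mathbb P(\hat x^n\notin\mathcal X^*)$, the last statement follows. ∎

### 5.3 Necessity of the Bias Floor

**Proposition 5** *Let $\underline\delta=0$. There is a problem with $G=1$ and $\mathcal N(\theta_x,1)$ observations, with $\lambda_x=1$, in which HKG with positive probability never measures the unique best alternative and has $N'=\infty$.*

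**Proof** Level 1 has two cells. One contains only an alternative $o$, with mean 6. The other, $\mathcal C$, contains 180 alternatives with mean 1, 180 with mean $-1$, and an alternative $*$ with mean 7 that comes last in the tie-breaking order. Unmeasured members of $\mathcal C$ have equal KG values, so $*$ cannot be measured before all the others.

Write $\mu^1$ and $\beta^1$ for the mean and precision of $\mathcal C$. Let $A$ be the event that, until $*$ is measured, all sample means stay within $1/4$ of their true means and $|\mu^1|\le3/2$.

To see that $\mathbb P(A)>0$, condition on the first $J$ observations of each $x\ne *$ lying within $1/8$ of $\theta_x$. The remaining observations are still independent and normal. By Lemma 10, their noise changes some sample mean by more than $1/8$ with probability $O(1/J)$. When the first of them enters $\mathcal C$, (1) gives $\beta^1\ge J/10$. By Lemma 6, the squared gains from then on sum to at most $10/J$. By (10) and Lemma 10, their noise changes $\mu^1$ by more than $3/8$ with probability $O(1/J)$. Taking $J$ large gives $\mathbb P(A)>0$.

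On $A$, consider a state in which only $*$ is unmeasured and $\mathcal C$ has received $m\ge360$ observations. By (1), $\beta^1\ge m/10$. For $x,w\in\mathcal C$, the number $a_w(x)$ is a convex combination of numbers in $[-3/2,3/2]$, while $a_o(x)=y_o$ and $b_o(x)=0$. Hence $4\le a_o(x)-a_w(x)\le8$.

Since $\delta_*^1=0$, we have $s_*^2\le2$ and $\kappa_*(*)\le2/\beta^1$. For the other $w\in\mathcal C$, we have $\kappa_w(*)\le1/\beta^1$. All the slopes $b_w(*)$ thus lie in $[0,30/m]$, and

$$\upsilon_*\le F(4,30/m).$$

In one of the two sets of 180 alternatives, every member has $|y_v-\mu^1|\ge3/4$. The least measured member $v$ of that set has $m_v\le m/180$ and $\bar p^1\le2$. Therefore $b_v(v)\ge1/(m_v+3)\ge60/m$, and

$$\upsilon_v\ge F(8,60/m)=2F(4,30/m)>\upsilon_* .$$

So on $A$ the alternative $*$ is never measured, and $o$ is selected at every time after the initial phase. ∎

## 6. Conclusions

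We have replaced the consistency theorem for HKG by rates of convergence. For normal observations and means that are not all equal, the tail of the last error time is exponential exactly when the means are distinct. Otherwise it has order $\exp(-\Theta(n^{1/3}))$. Near ties matter as well, since by Theorem 4(i) the exponent tends to zero as two inferior means approach each other.

We have not determined the exact exponent for distinct means, or the leading constant when three or more means coincide. Our results also concern large budgets. They do not measure the benefit of aggregation when the budget is smaller than the number of alternatives.

## Appendix A.

This appendix proves Proposition 1. Its statements are deterministic, and its constants depend only on $M$, $G$, $(\lambda_x)$ and $\underline\delta$.

**Lemma 6** *Let $e_1,e_2,\dots$ be the measurement precisions used in successive updates of one cell. Put $\beta_j=e_1+\dots+e_j$ and $\alpha_j=e_j/\beta_j$. Then $c\le e_1\le C$, $e_j\le e_1$, and*

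$$
\alpha_j\le\tfrac12\ \ (j\ge2),\qquad
\sum_{j\le n}\alpha_j\le1+\log n,\qquad
\sum_{j>J}\alpha_j^2\le e_1/\beta_J\ \ (J\ge1).
$$

*Up to time $n$, we also have $\alpha_x\le C(1+W^2)/m_x$.*

**Proof** While a cell is empty, all the means in (1) are zero. Thus $1/e_1$ is the average of $\lambda_w$ over the cell, which is the smallest possible value of $1/e_j$. For $j\ge2$ this gives $\alpha_j\le1/2$. The two sums telescope, because $\alpha_j\le\log(\beta_j/\beta_{j-1})$ and $\alpha_j^2\le e_1(1/\beta_{j-1}-1/\beta_j)$. The last claim follows from $e_j\ge c/(1+W^2)$. ∎

**Lemma 7** *After the initial phase, the following hold for all $x$ and $w$.*

*(i) $|\mu_w-y_w|\le C/k_w$ and $\lambda_x\le s_x^2\le\lambda_x+C/k_x$.*

*(ii) $\sigma_x/(k_x+C)\le b_x(x)\le(1+C\alpha_x)\sigma_x/k_x$. If $w\ne x$, then $\kappa_w(x)$ and $b_w(x)$ lie in $[0,C\alpha_x/k_w]$.*

*(iii) If $w\ne x$, then $\kappa_w(w)-\kappa_w(x)\ge c/k_w$.*

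*(iv) $a_w(x)=\kappa_w(x)\mu_x+(1-\kappa_w(x))q$ for some $q$ with $|q-y_w|\le C/k_w$.*

*(v) If $m_x\ge1$, then $|a_w(x)-y_w|\le C/k_w$.*

*(vi) $|a_w(x)-\mu_w|\le C\alpha_x(1+|\mu_x-\mu_w|)/k_w$.*

**Proof** We omit the subscript $w$ on $p^g$, $\alpha^g$ and $\mu^g$. The definitions give

$$(1-I^g\alpha^g)\bar p^g\le p^g\le\bar p^g. \tag{7}$$

For $g\ge1$ we have $\bar p^g\le C$, because either $\delta_w^g\ge\underline\delta$ or the cell is empty. For every nonempty cell, the definition of the bias gives

$$\bar p^g|\mu^g-y_w|\le1/\underline\delta. \tag{8}$$

At the base level, $p^g\ge ck_w$ and $\alpha^g\le1/2$, by Lemma 6. Therefore

$$ck_w\le\sum_g(1-I^g\alpha^g)\bar p^g\le P_w\le\bar P\le k_w/\lambda_w+C .$$

With (8), this proves (i). It also proves (iv): take $q$ to be the average of the $\mu^g$ with weights $(1-I^g\alpha^g)\bar p^g$, which vanish on empty cells.

For (ii), level 0 contributes $1/\lambda_x$ to the numerator of $\kappa_x(x)$ and $k_x/\lambda_x$ to its denominator. The other levels contribute at most $C\alpha_x$ and $C$, respectively. When $w\ne x$, level 0 contributes nothing to the numerator of $\kappa_w(x)$.

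For (iii), write $\kappa_w(x)=A/T$, where $T=\bar P$. Changing the candidate from $x$ to $w$ increases the numerator by some $A'\in[1/\lambda_w,C]$. By (7), it increases the denominator by at most $A'$. Since $ck_w\le T-A\le T\le Ck_w$,

$$\kappa_w(w)-\kappa_w(x)\ge\frac{A'(T-A)}{T(T+A')}\ge\frac c{k_w}.$$

For (v), all cells of $x$ are nonempty, so $\bar p^g=0$ on empty cells. By (8), it suffices to bound $\bar p^g\alpha^g|\mu_x-\mu^g|$ by a constant on shared cells. At level 0 this follows from (i). At the other levels it follows from (i) and the bounds $\alpha^g\le Ce_x^g$, $e_x^g\le C$ and $e_x^g(y_x-\mu^g)^2\le M$.

For (vi), use $\sum_gp^g(\mu^g-\mu_w)=0$ to write

$$
a_w(x)-\mu_w=\kappa_w(x)(\mu_x-\mu_w)+\frac1{\bar P}\sum_g\big[(1-I^g\alpha^g)\bar p^g-p^g\big](\mu^g-\mu_w).
$$

The bracket vanishes unless $g\ge1$ and the cell is shared and nonempty. In that case its absolute value is at most $\alpha_x\bar p^g$, by (7). Now apply (8), (i) and (ii). ∎

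**Lemma 8** *Let $h=\mathbb E\max_w(a_w+b_wZ)-a_\ell$, where $\ell\in\arg\max_wa_w$, and let $F_w=F(a_\ell-a_w,|b_\ell-b_w|)$.*

*(i) $\max_wF_w\le h\le\sum_{w\ne\ell}F_w$.*

*(ii) $h\ge\frac12F(2a_\ell-a_v-a_w,|b_v-b_w|)$ for all $v,w$.*

*(iii) If $b>0$, $\eta\ge0$ and $F(d',b')\le(1+\eta)F(d,b)$, then $b'\le(1+\eta)b+2(d'-d)^+$.*

**Proof** We have $h=\mathbb E\max_w[a_w-a_\ell+(b_w-b_\ell)Z]^+$, which gives (i). For (ii), add the bounds $h\ge F_v$ and $h\ge F_w$, replace $Z$ by $-Z$ in the second, and use $s^++t^+\ge(s+t)^+$.

For (iii), put $t=d/b$. Convexity gives

$$F(d',b')\ge F(d,b)+\varphi(t)(b'-b)-\Phi(-t)(d'-d).$$

The claim follows from $F(d,b)\le b\varphi(t)$ and $\Phi(-t)\le2\varphi(t)$. ∎

Let $C_0$ be a constant valid in Lemma 7(i), (iv) and (v). Define

$$U=\max_w(y_w+C_0/k_w),\qquad d_w=U-y_w+C_0/k_w,$$

and let $j$ attain the maximum in $U$.

**Lemma 9** *After the initial phase, let $m_x\ge1$, let $\ell$ maximize $a(x)$, and let $w\ne\ell$. Put $k=\min(k_\ell,k_w)$ and $\gamma=a_\ell(x)-a_w(x)$. Then*

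$$\upsilon^*\ge\frac ck f\big(-C(1+k\gamma)\big),\qquad F(\gamma,\eta/k)\le C\eta\,\upsilon^*\quad(0<\eta\le c).$$

*Moreover, $U\le a_\ell(x)+2C_0/k_j$, and $\upsilon^*\ge c/k_j$ whenever $k_j<k_\ell$.*

**Proof** For any $v\ne v'$, Lemma 7(iii) gives

$$[\kappa_v(v)-\kappa_{v'}(v)]+[\kappa_{v'}(v')-\kappa_v(v')]\ge c/k_v+c/k_{v'} .$$

One bracket, say the first, is thus at least $c/\min(k_v,k_{v'})$. By Lemma 7(i) and (iv), all entries of $a(v)$ are at most $U$, and $a_v(v)$ and $a_{v'}(v)$ are at least $U-\max(d_v,d_{v'})$. Lemma 8(ii) yields

$$\upsilon^*\ge\tfrac12F\big(2\max(d_v,d_{v'}),\ c/\min(k_v,k_{v'})\big). \tag{9}$$

By Lemma 7(v), $U\le a_j(x)+2C_0/k_j\le a_\ell(x)+2C_0/k_j$. Hence

$$d_j=2C_0/k_j,\qquad d_\ell\le C/k_j+C/k_\ell,\qquad d_w\le\gamma+C/k_j+C/k_w .$$

If $k_j<k_\ell$, applying (9) to $j,\ell$ gives $\upsilon^*\ge c/k_j$. This implies the first inequality when $k_j<k$. When $k_j\ge k$, that inequality follows by applying (9) to $\ell,w$.

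Let $C$ be its constant. For $\eta\le1/(2C)$ we have $F(\gamma,\eta/k)\le(\eta/k)f(-2Ck\gamma)$. The ratio $f(-2Ct)/f(-C-Ct)$ is bounded on $t\ge0$, which gives the second inequality. ∎

**Proof of Proposition 1** Write $a=a(x)$ and $b=b(x)$, and let $\ell$ maximize $a$. Choose $w\ne\ell$ to maximize $F_w$, so that $\upsilon^*=\upsilon_x\le MF_w$. Put $k=\min(k_\ell,k_w)$. Lemma 9 gives $\upsilon^*>0$ and forces $|b_\ell-b_w|>\eta_0/k$ for some constant $\eta_0>0$.

By Lemma 7(ii), for small $\epsilon_0$, any member of $\{\ell,w\}$ other than $x$ has slope in $[0,\eta_0/k]$. Thus $x\in\{\ell,w\}$. Let $v$ be the other member. Then

$$\eta_0/k<b_x-b_v\le b_x\le(1+C\alpha_x)/u_x .$$

This proves (d). It also gives $k_v\ge ck_x$, and (a) follows because $k_x\ge1/\epsilon_0$ is large.

By Lemma 9, either $k_j\ge k_\ell$ or $c/k_j\le\upsilon^*\le C/m_x$. In both cases $k_j\ge cm_x$. Hence $y^*\le U\le y_\ell+C/m_x$, which proves (b).

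For (c), let $w$ now be any alternative with $k_w\le\epsilon m_x$. For small $\epsilon_0$ it differs from $\ell$, and Lemma 7(ii) gives

$$b_w(w)-b_\ell(w)\ge b':=(1-C\epsilon)\sigma_w/(k_w+C).$$

By Lemma 7(iv), $U-a_w(w)\le d_w$ and $U-a_\ell(w)\le d_\ell+Cd_w/m_x$. We also have $d_\ell\le C/m_x$ and $d_w\le y^*-y_w+C/k_w$. Lemma 8(ii) therefore gives

$$\upsilon^*\ge\upsilon_w\ge\tfrac12b'f(-d'/b'),\qquad d'=(1+C\epsilon)(y^*-y_w)+C/k_w .$$

For small $\epsilon_0$ we have $b'\ge2M(1+C\alpha_x)/u_x$. Comparing with (d), and using that $f$ is strictly increasing, we get $u_x|a_x-a_v|\le(1+C\alpha_x)d'/b'$. Finally, $z\le u_x|a_x-a_v|+C$ by Lemma 7(v) and (a). ∎

## Appendix B.

This appendix gives the probability bounds used in Theorem 2. Let $\xi_t$ be the noise in the observation at step $t$.

**Lemma 10** *If $h_t$ is known before observation $t$ and $\sum_th_t^2\le V$, then*

$$\mathbb P\Big(\sup_T\Big|\sum_{t<T}h_t\xi_t\Big|\ge a\Big)\le\psi(a^2/V).$$

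*The same holds along the observation sequence of a single alternative. Moreover, for $m_0\ge1$,*

$$\mathbb P\Big(\sup_{m\ge m_0}|\bar y_x(m)-\theta_x|\ge a\Big)\le\psi(m_0a^2),\qquad\mathbb P(W\ge a)\le\psi(a^2).$$

**Proof** The first claim is Doob's maximal inequality, applied to the square of the martingale or, for sub-Gaussian noise, to its exponential. For any positive nondecreasing $(\beta_j)$ and any real $(\zeta_j)$, summation by parts gives

$$\Big|\frac1{\beta_J}\sum_{j\le J}\beta_j\zeta_j\Big|\le2\max_{i\le J}\Big|\sum_{j\le i}\zeta_j\Big|. \tag{10}$$

For a sample mean, take $\beta_j=\max(j,m_0)$, and let $\zeta_j$ be the $j$th noise divided by $\beta_j$. Then $V=C/m_0$. A cell mean is an average of true means plus an average of noises. For the latter, let $\beta_j$ be the cell precision and $\zeta_j$ the $j$th noise times its gain. Then $V=2$ by Lemma 6. ∎

**Lemma 11** *For $L\ge1$, the probability that every late step has separation at most $L$ is at most $\psi(n/L^2)$.*

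**Proof** We may take $n$ large. Put $q=n/L$ and $H_t=\{w:m_w^t\ge c_1n\}$. Let $\omega_w^t$ be weights on $H_t$ that are proportional to $e^{qy_w^t}$ and sum to one, with $\omega_w^t=0$ outside $H_t$. Choose $c_2\in(0,1)$ so that the noise of every alternative satisfies $\mathbb P(|\xi|\ge2c_2)\ge c_2$. Fix a small $\eta\le c_2$. Outside an event of probability $\psi(n/L^2)$, the following hold:

1. $|\bar y_w(m)-\theta_w|\le\eta/L$ for all $w$ and all $m\ge c_1n$.
2. $\big|\sum_{t<T}\omega_{x^t}^t\xi_t/k_{x^t}^t\big|\le\eta/L$ for all $T\le n$.
3. Every time interval with at least $n/(3M)$ late steps has at least $c_2n/(6M)$ late steps with $|\xi_t|\ge2c_2$.

The first two follow from Lemma 10. The third follows from the maximal Azuma–Hoeffding inequality, because lateness is known before the observation.

Suppose these hold and all late steps have $z\le L$. The set $H_t$ takes at most $M$ nonempty values. It is therefore equal to a fixed $H$ on some interval containing at least $n/(3M)$ late steps. On that interval consider

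$$\Psi=q^{-1}\log\sum_{w\in H}e^{qy_w}.$$

By property 1, $\Psi$ increases by at most $2\eta/L$ over the interval.

A measurement outside $H$ leaves $\Psi$ unchanged. Measuring $x\in H$ changes $y_x$ by $\zeta=(\xi_t+\theta_x-y_x)/k_x$. With $\omega=\omega_x^t$, it changes $\Psi$ by

$$
q^{-1}\log(1-\omega+\omega e^{q\zeta})\ge\omega\zeta+\frac cq\,\omega(1-\omega)\min\{(q\zeta)^2,1\}.
$$

The inequality holds because $\log(1-\omega+\omega e^s)$ has second derivative at least $\omega(1-\omega)e^{-|s|}$. By properties 1 and 2, the terms $\omega\zeta$ sum to at least $-(2+1/c_1)\eta/L$.

At a late step, $x$ and its rival both lie in $H$. By Proposition 1(b) and $z\le L$, their sample means are within $C/q$ of $y^*$. Hence $\omega(1-\omega)\ge c$. If also $|\xi_t|\ge2c_2$, then $|q\zeta|\ge c_2/L$. By property 3, the second-order terms sum to at least $c_3n/(qL^2)=c_3/L$, with $c_3$ independent of $\eta$. This is a contradiction once $(4+1/c_1)\eta<c_3$. ∎

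## Appendix C.

This appendix uses the normal model and the notation of Section 5.2.

**Lemma 12** *Suppose no three means are equal. Fix $K$, let $n$ be large, and suppose $\mathcal E_K$ holds. Let $T\le n$ satisfy $\min_wm_w^T\le K\Lambda$. Then every heavy step before $T$ is regular and satisfies*

$$\theta_v=\theta_x,\qquad y^*=\theta_x+o(1),\qquad z\le C\Lambda,\qquad u_x\le u_v+C\Lambda .$$

*For every tied pair $\{i,j\}$ and every time up to $T$, with $t=m_i+m_j$, we have $|m_i-r_it|\le C\rho$. If also $t\ge\sqrt n$, then*

$$u_i(y_i-y_j)=B_i(m_i)-B_j(m_j)+o(\Lambda). \tag{11}$$

**Proof** Consider a heavy step, and put $\epsilon=C\Lambda/m_x=o(1)$ with a large enough constant. Lemma 6 gives $\alpha_x\le\epsilon$, so the step is regular, and then $\alpha_v\le C\epsilon$.

On $\mathcal E_K$ we have $|y_w-\theta_w|\le C\sqrt{\Lambda/m_w}$ for every measured $w$. Thus $y_x$ and $y_v$ are within $o(1)$ of their means, and $y^*\le C$ by Proposition 1(b). The least measured $w$ has $m_w\le K\Lambda$ and $(m_w+C)|y_w|\le C\Lambda$. Proposition 1(c) gives $z\le C\Lambda$. Hence $|y_x-y_v|=o(1)$, so $\theta_v=\theta_x$ and $y^*=\theta_x+o(1)$. Lemma 9 and Proposition 1(d) now give

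$$e^{-C\Lambda^2}\le\upsilon^*\le C/m_x. \tag{12}$$

Let $\ell\in\{x,v\}$ maximize $a(x)$. We bound the terms $F_w$ in Lemma 8(i) for $w\notin\{x,v\}$. Each such $w$ has $\theta_w\ne\theta_x$. Fix a large constant $C_1$.

- If $m_w\ge C_1\Lambda$, then $y_w$ is close to $\theta_w$, and $y_w\le y^*$ forces $y_w\le\theta_x-c$. The slopes $b_w(x)$ and $b_\ell(x)$ are at most $C/m_x$. Hence $F_w\le Ce^{-cm_x^2}\le\epsilon\upsilon^*$, by (12).
- If $m_w<C_1\Lambda$, both slopes are at most $C\epsilon/k_w$. Lemma 9 gives $F_w\le C\epsilon\upsilon^*$.

It follows that

$$\upsilon^*\le(1+C\epsilon)F\big(|a_x(x)-a_v(x)|,\ (1+C\epsilon)/u_x\big). \tag{13}$$

The vector $a(v)$ is also maximized in $\{x,v\}$. Alternatives of the first kind are too low to maximize it. If one of the second kind had $a_w(v)\ge a_\ell(v)$, Lemma 7(v) would give $a_\ell(x)-a_w(x)\le C/k_w$. Lemma 9 would then give $\upsilon^*\ge c/\Lambda$, contradicting (12). Therefore

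$$\upsilon^*\ge\upsilon_v\ge F\big(|a_x(v)-a_v(v)|,\ |b_v(v)-b_x(v)|\big). \tag{14}$$

By Lemma 7(vi), the first arguments in (13) and (14) differ by at most $C\epsilon/m_x$. Also $b_x(v)\le C\epsilon/m_x$. Lemmas 7(ii) and 8(iii) give

$$\sigma_v/(k_v+C)\le b_v(v)\le(1+C\epsilon)/u_x .$$

Since $\epsilon u_x\le C\Lambda$, we conclude that $u_x\le u_v+C\Lambda$.

For a tied pair, $u_i-u_j$ increases only when $i$ is measured. Immediately afterwards it is at most $C\Lambda$ if the step was heavy, and at most $C\rho$ otherwise. By symmetry $|u_i-u_j|\le C\rho$, which gives $|m_i-r_it|\le C\rho$. The error in (11) is $(1-u_i/u_j)B_j(m_j)$. For $t\ge\sqrt n$ its absolute value is at most $C\rho\sqrt{\Lambda/t}\le Cn^{19/60}=o(\Lambda)$. ∎

The last lemma uses the Gaussian correlation inequality (Royen, 2014): a centered Gaussian measure $\gamma$ on $\mathbb R^d$ satisfies $\gamma(A_1\cap A_2)\ge\gamma(A_1)\gamma(A_2)$ for closed convex sets $A_1,A_2$ that are symmetric about the origin.

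**Lemma 13** *Let $M\ge3$. Consider means with $\theta_i'=\theta_j'=\tau$, where the remaining means $\theta_w'=\tau-\Delta_w$ are distinct and below $\tau$. Fix $l,\eta>0$, and put $L=l\Lambda$ and $n_w=\lceil(1+\eta)\sigma_wL/\Delta_w\rceil$. For large $n$ there is an event $A$, determined by $(B_x)$ and of probability at least $\frac12e^{-\pi^2n/(8L^2)}$, on which the following hold.*

*(i) For all $x$ and all integers $m$, $|B_x(m)|\le\sqrt{1+m}\,\log n$ if $m\le n$, and $|B_x(m)|\le mn^{-1/4}$ if $m>n$.*

*(ii) HKG run with means $\theta'$ has $m_w^n\le n_w$ for $w\notin\{i,j\}$, and $m_x^n\le r_xn+C\rho$ for $x\in\{i,j\}$.*

*(iii) In this run, every count at time $n$ is at least $\log^3n$, and $\hat x^n\in\{i,j\}$.*

**Proof** Define

$$A_1=\Big\{\sup_{t\le n}|X(t)|\le L\Big\},$$

$$A_2=\big\{|B_x(s)-B_x(s')|\le\sqrt{1+|s-s'|}\,\log n\ \text{ for all }x\text{ and }s,s'\in[0,n]\big\}.$$

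Stopping the martingale $e^{\pi^2t/(8L^2)}\cos(\pi X(t)/(2L))$ when $|X|=L$ shows that $\mathbb P(A_1)\ge e^{-\pi^2n/(8L^2)}$. Gaussian tail bounds and a union bound show that $\mathbb P(A_2)\to1$. Apply the correlation inequality on increasing finite grids of times and pass to the limit. This gives

$$\mathbb P(A_1\cap A_2)\ge(1-o(1))e^{-\pi^2n/(8L^2)}. \tag{15}$$

We work on $A_1\cap A_2$. Every observation up to time $n$ is $O(\log n)$, so $W\le C\log n$ and $\mathcal E_K$ holds. Every sample mean of between $\log^3n$ and $n$ observations is within $o(1)$ of its mean.

Suppose $T<n$ is the first step that measures some $w\notin\{i,j\}$ with $m_w=n_w$. Lemma 12 applies up to $T$, and by Lemma 6 step $T$ is regular. Its rival has count at least $c\Lambda$ and a different mean, so $z\ge c\Lambda$. Proposition 1(c), with $\epsilon=\epsilon_0$, then shows that every count is at least $c\Lambda/\log n$. Thus $y_x=\theta_x'+o(1)$ and $\alpha_x=o(1)$ for all $x$. By Proposition 1(b) the rival is $i$ or $j$, and part (d) gives

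$$\upsilon^*\le\exp\{-(1+\eta-o(1))^2L^2/2\}. \tag{16}$$

Label the pair so that $u_i\le u_j$ at time $T$. We claim that $u_i|y_i-y_j|\le(1+o(1))L$. If $m_i+m_j<\sqrt n$, the left side is $O(n^{1/4}\log n)$ on $A_2$. Otherwise the claim follows from (11) and $A_1$, because on $A_2$ a time shift of $C\rho$ changes $B_i$ and $B_j$ by $o(\Lambda)$.

The vector $a(i)$ is maximized in $\{i,j\}$. Lemma 7 gives $|a_i(i)-a_j(i)|\le(1+o(1))L/u_i$ and $b_i(i)-b_j(i)\ge(1-o(1))/u_i$. By Lemma 8(i),

$$\upsilon_i\ge\exp\{-(1+o(1))L^2/2\},$$

which contradicts (16). Hence $m_w^n\le n_w$ for all $w\notin\{i,j\}$. Lemma 12 with $T=n$ gives the rest of (ii).

If some count at time $n$ is below $\log^3n$, then Proposition 1(c) gives $z\le C\log^4n$ at every late step. By Lemma 11, this has probability at most $C\exp(-cn/\log^8n)$. The second bound in (i) fails with probability at most $Ce^{-c\sqrt n}$, by Lemma 10. Both probabilities are negligible beside (15).

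Let $A$ be $A_1\cap A_2$ with these two events removed. On $A$, Lemma 7(i) gives $\mu_x^n=\theta_x'+o(1)$ for every $x$, so $\hat x^n\in\{i,j\}$. ∎
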